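\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ga}[1]{\mathbb{G}_{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\inv}{inv}

\title{A Square-Root Law for Geometric Products and Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Geometric Algebra Transformer (GATr) combines its hidden states through two bilinear maps, the geometric product and the join. We ask by how much a composition of these maps can amplify its inputs. Discarding the signs in their multiplication tables gives a bound of order $\kappa^n$ in $n$ dimensions, where $\kappa$ is the norm of a multilinear map on $\R^2$. We prove that for every nonzero composition the true worst case is of order $\kappa^{n/2}$. For Euclidean algebras of even dimension and complex inputs of definite parity, it is exactly $\kappa^{n/2}$. The law follows from a general theorem: contractive fermionic Gaussian kernels have Gaussian maximizers among even multivectors, and their optimal constants are multiplicative. We also find the exact constants in the algebra that GATr uses, which are $\sqrt{8/3}$ for the geometric product and $\sqrt2$ for the join.
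\end{abstract}

\section{Introduction}

Networks built on geometric algebra multiply their hidden states with one another \cite{gatr,cgenn}. In GATr, Brehmer et al.\ \cite{gatr} use two different multiplications, the geometric product and the join, so that a deep network contains nested compositions of both. By what factor can such a composition enlarge its inputs?

This factor is the Lipschitz constant in one input when the others have unit norm, and it sets the numerical range of the activations. Normalization does not remove the issue, because the equivariant LayerNorm sees only half of the coefficients of a multivector \cite{epc}. A lemma in \cite[App.~A.3]{gatr} states that the geometric product preserves the invariant norm. This is true when one factor is a versor, but $x=y=1+e_1$ gives $\norm{xy}=\sqrt2\,\norm x\norm y$.\footnote{The conclusion drawn there, that geometric products keep null multivectors null, is unaffected.}

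All structure constants of the two products are $0$ or $\pm1$, and replacing them by their absolute values gives an easy upper bound. The question is how much cancellation the signs force on the worst possible inputs. Our answer has three parts.
\begin{description}
\item[Square-root law:] For every composition of geometric products and joins, the optimal constant is the square root of the sign-blind constant, up to a factor that does not depend on the dimension (Theorem~\ref{thm:main}).
\item[Gaussian maximizers:] Behind this law is a fermionic counterpart of Lieb's theorem on Gaussian kernels \cite{lieb}, valid for any number of arguments of any dimensions (Theorem~\ref{thm:gauss}). We prove it by comparing random permutations with random rotations.
\item[Three dimensions:] In $\ga{3,0,1}$ we determine the constants of both bilinears exactly (Theorem~\ref{thm:3d}). The worst inputs for the join mix even and odd grades, as hidden states do and as points, lines, planes and motions do not.
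\end{description}
The proofs are in Appendix~\ref{app}.

\section{Background}

\paragraph{Geometric algebra}
The algebra $\ga{n,0,r}$, with $n\ge1$ and $r\in\{0,1\}$, has anticommuting generators $e_1,\dots,e_n$ that square to $1$. In the projective case $r=1$ there is a further generator $e_0$ that squares to $0$. A basis is given by the ordered products $e_S$ over sets $S$ of indices, and $I$ denotes the product of all generators. We write $\langle x\rangle_k$ for the grade projection and $\tilde x$ for the reversal. A multivector has \emph{definite parity} if its grades are all even or all odd.

\paragraph{Join}
The dual $e_S^*$ is the signed complementary basis element with $e_S\wedge e_S^*=I$. The join is defined by $(x\vee y)^*=x^*\wedge y^*$. GATr multiplies the join by a reference coefficient to handle reflections. That only rescales the output, so we leave it out.

\paragraph{Norms}
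Throughout, $\langle\cdot,\cdot\rangle$ and $\norm\cdot$ refer to the inner product in which the $e_S$ are orthonormal. For complex coefficients it is Hermitian and linear in the second argument. The norm of a multilinear map is the maximal norm of its output on unit inputs.

When $r=1$, the coefficient norm depends on the origin. Some such dependence is unavoidable: two points of invariant norm $1$ have a join whose invariant norm is their distance. Our bounds hold for every choice of origin. As the invariant norm is at most the coefficient norm, they bound the invariant norm of the output by the size of the inputs about the most favorable origin.

\paragraph{Gaussian multivectors}
On the exterior algebra $\Lambda\C^D$, let $\theta_a$ be the left wedge product with the $a$-th basis vector and $\partial_a$ its adjoint. Let $\cW$ be the span of these $2D$ operators. A nonzero $\psi\in\Lambda\C^D$ is \emph{Gaussian}, or a pure spinor \cite{chevalley}, if its annihilator in $\cW$ has dimension $D$. Examples are blades and the outer exponentials $e^\beta=1+\beta+\frac12\beta\wedge\beta+\cdots$ of bivectors.

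The map $w\mapsto w^2$ is a nondegenerate scalar quadratic form on $\cW$ that vanishes on the annihilator of any $\psi\ne0$. Hence $D$ is the largest possible dimension, and the Gaussians together with $0$ form a closed set. An invertible operator $U$ with $U\cW U^{-1}=\cW$ maps Gaussians to Gaussians.

\section{The square-root law}

\subsection{Expressions and their shadows}

An \emph{expression} $F(x_1,\dots,x_m)$ is built from its inputs, each used once, by geometric products, joins and, if $r=1$, the map $x\mapsto e_0x$. Examples are $(x_1x_2)\vee x_3$ and $(e_0x_1)\vee(x_2(x_3\vee x_4))$. By \cite[Prop.~1]{gatr}, equivariant linear maps are combinations of grade projections and multiplication by $e_0$. A stack of GATr's linear and bilinear layers therefore expands into a weighted sum of expressions with grade projections inserted, evaluated on possibly repeated inputs.

To a generator $e_i$ we associate a multilinear map $(\R^2)^m\to\R^2$, the \emph{shadow} of $F$. It records only whether $e_i$ is absent (coordinate $0$) or present (coordinate $1$), and is obtained by replacing the two products with
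\begin{align*}
(a_0,a_1)(b_0,b_1)&=(a_0b_0+e_i^2\,a_1b_1,\ a_0b_1+a_1b_0),\\
(a_0,a_1)\vee(b_0,b_1)&=(a_0b_1+a_1b_0,\ a_1b_1).
\end{align*}
Multiplication by $e_0$ becomes $(a_0,a_1)\mapsto(0,a_0)$ for $i=0$ and the identity otherwise. Let $\kappa$ be the norm of the shadow for $i\ge1$ and $\kappa_0$ its norm for $i=0$. If $r=0$, set $\kappa_0=1$. Neither number depends on $n$.

Erasing all signs turns $F$ into the tensor product of its shadows. The norm of nonnegative tensors is multiplicative \cite{zch}, so the best sign-blind constant is $\kappa_0\kappa^n$.

\begin{theorem}\label{thm:main}
Let $F$ be an expression with $m$ inputs over $\ga{n,0,r}$.
\begin{enumerate}
\item[(a)] For real or complex inputs of definite parity,
\[
\norm{F(x_1,\dots,x_m)}\le\sqrt{\kappa_0\kappa^n}\;\norm{x_1}\cdots\norm{x_m}.
\]
For arbitrary inputs the same holds with an additional factor $2^{(m-1)/4}$. Both bounds remain valid if grade projections are inserted anywhere in $F$.
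\item[(b)] If $F\ne0$, there are complex unit inputs of definite parity for which the output has norm at least $\kappa^{\lfloor n/2\rfloor}$, and real ones for which it has norm at least $2^{-m/2}\kappa^{\lfloor n/2\rfloor}$.
\end{enumerate}
In particular, every nonzero expression has norm $\Theta(\kappa^{n/2})$ as $n\to\infty$. For $r=0$ and even $n$, the first bound in (a) is attained over $\C$.
\end{theorem}

The factor $2^{(m-1)/4}$ cannot be lowered in general, as the product of $m$ copies of $1+e_1$ in $\ga{1,0,0}$ shows.

\subsection{Gaussian maximizers}

The inputs in (b) are products over coordinate planes. To prove (a), we have to show that correlating many planes gains nothing. This is a question about the multiplicativity of tensor norms, which fails for general tensors with signs \cite{wh}. We show that it holds for a large class of Gaussian ones.

Let $E=E_1\oplus\dots\oplus E_d$ be an orthogonal sum of real Euclidean spaces, with orthonormal basis $f_a$. A real bivector $\beta=\sum_{a<b}B_{ab}\,f_a\wedge f_b$ is \emph{contractive} if the antisymmetric matrix $B$ has operator norm at most $1$. Define
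\begin{equation}\label{eq:K}
K(\beta)=\max\bigl\{\,|\langle e^\beta,a_1\wedge\dots\wedge a_d\rangle| \;:\; a_j\in\Lambda(E_j\otimes\C)\text{ even},\ \norm{a_j}=1\,\bigr\}.
\end{equation}
If $\beta'$ is a bivector on $E'_1\oplus\dots\oplus E'_d$, then $K(\beta\oplus\beta')$ refers to the $d$ summands $E_j\oplus E_j'$.

\begin{theorem}\label{thm:gauss}
Let $\beta$ and $\beta'$ be contractive. The maximum in Eq.~\eqref{eq:K} is attained at Gaussian $a_1,\dots,a_d$, and
\[
K(\beta\oplus\beta')=K(\beta)\,K(\beta').
\]
\end{theorem}

The threshold $1$ is sharp for multiplicativity. With $E_j=\R f_j$ and $\beta=b\,f_1\wedge f_2$, we have $K(\beta)=1$ and $K(\beta\oplus\beta)=\max(1,b^2)$.

\paragraph{Idea of the proof}
Take $k$ copies of the problem. The copies of an arbitrary $a_j$ are invariant under permutations, while the copies of a Gaussian $a_j$ are invariant under all of $\mathrm O(k)$. The unrestricted and the Gaussian maximum are therefore controlled by averages of one determinant over two different groups. To exponential order, that determinant depends only on the traces of short words in the group elements, and these are negligible for typical elements of either group. Atypical permutations are superexponentially rare, so they cannot affect the average.

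\paragraph{Relation to expressions}
The coefficients of an expression form a Gaussian multivector $\Psi$, which need not come from a contractive bivector. However, the projector onto $\Psi$ always does. We apply Theorem~\ref{thm:gauss} to this projector, which is quadratic in $\Psi$. This is the origin of the square root.

\section{Examples}

\subsection{Compositions}\label{sec:comp}

Table~\ref{tbl} lists some values of $\kappa$. For the mixed expressions and for iterated joins, $\kappa$ is smaller than the product of the values of the individual operations. Multiplying the sharp constants layer by layer then loses a factor exponential in $n$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Expression & $\kappa$ & Layer-by-layer value\\
\midrule
$x_1x_2\cdots x_m$ & $2^{(m-1)/2}$ & $2^{(m-1)/2}$\\
$(x_1x_2)\vee x_3$ & $(1+\sqrt5)/2$ & $\sqrt{8/3}$\\
$(x_1x_2)\vee(x_3x_4)$ & $\sqrt5$ & $\sqrt{16/3}$\\
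$x_1\vee\dots\vee x_m$ & $\sqrt{m^m/(m+1)^{m-1}}$ & $(4/3)^{(m-1)/2}$\\
\bottomrule
\end{tabular}
\caption{Norms of shadows. In $n$ dimensions, the expression has norm $\Theta(\kappa^{n/2})$.}
\label{tbl}
\end{table}

To verify the table, restrict to nonnegative inputs. The shadow of the geometric product of two unit vectors is entrywise at most $(1,1)$, with equality if both are $(1,1)/\sqrt2$. This gives the first row. The next two follow from $(1,1)\vee(a_0,a_1)=(a_0+a_1,a_1)$. In the last row, the coefficient tensor is, after flipping the input bits, the unnormalized W state on $m+1$ bits, whose norm is known \cite{wg}.

\subsection{The bilinears of GATr}

In $\ga{3,0,1}$ the sign-blind constants are $\sqrt{32/3}$ for the geometric product and $16/9$ for the join. The optimal ones are as follows.

\begin{theorem}\label{thm:3d}
For all real $x,y\in\ga{3,0,1}$,
\[
\norm{xy}\le\sqrt{8/3}\;\norm x\norm y\qquad\text{and}\qquad\norm{x\vee y}\le\sqrt2\;\norm x\norm y.
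\]
Both constants are attained.
\end{theorem}

The first inequality is a short matrix computation, while the second requires an analysis of critical points. On inputs of definite parity, Theorem~\ref{thm:main} bounds the join by $4/3<\sqrt2$. The extremal inputs must therefore mix parities.

\subsection{Scaling of the join}\label{sec:scaling}

Let $J_n$ be the norm of the join on all of the real algebra $\ga{n,0,1}$. Then
\begin{equation}\label{eq:J}
\tfrac98\,(4/3)^{(n+1)/2}\;\le\;J_n^2\;\le\;\sqrt2\,(4/3)^{(n+1)/2},
\end{equation}
which determines $J_n$ within $13\%$ in every dimension. The upper bound is Theorem~\ref{thm:main}.

For the lower bound we may use the wedge product, since the dual is an isometry. Let $u,u'$ be unit vectors in the $e_{12}$ plane, with $u'$ obtained from $u$ by a positive rotation through $60^\circ$. Then
\[
(\sqrt3+\sqrt2\,u+e_{12})\wedge(\sqrt3+\sqrt2\,u'+e_{12})=3+\sqrt6\,(u+u')+3\sqrt3\,e_{12},
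\]
so the ratio $\norm{x\wedge y}^2/(\norm x^2\norm y^2)$ equals $54/36=3/2$. Wedging both inputs with $\sqrt2+e_ie_j$, for two unused indices $i,j$, multiplies the ratio by $4/3$. This proves the lower bound for odd $n$. For even $n$, start instead from $x=y=\sqrt2+e_1$, which leads to the larger value $(4/3)^{(n+2)/2}$. By Theorem~\ref{thm:3d}, the lower bound in Eq.~\eqref{eq:J} is exact for $n=3$.

\section{Related work}

\paragraph{Geometric algebra networks}
The pairing of geometric product and join is taken from GATr \cite{gatr}. De Haan et al.\ \cite{epc} study which multilinear maps the two generate and report difficulties in controlling the size of the coefficients. Ruhe et al.\ \cite{cgenn} build networks from geometric products in arbitrary dimension. We are not aware of earlier sharp estimates for compositions of both operations.

\paragraph{Norms of products}
For the Euclidean geometric product alone, the growth $2^{n/4}$ is classical and follows from matrix representations. For the wedge product, the literature concerns forms of fixed degree: the binomial bound in Federer's book \cite{federer}, the Hadamard--Schwarz inequality \cite{ikks}, and Yang's conjecture \cite{yang,luo}. The bounds of Yang and Bell \cite{yang,bell} already show square-root cancellation when one degree is fixed and the other is large, with constants that depend on the fixed degree. Lohmann \cite{lohmann} discusses the cost of discarding the signs. The paired inputs in Theorem~\ref{thm:main}(b) are the familiar BCS states.

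\paragraph{Gaussian optimizers}
Gaussian optimality is known for kernels on $\R^n$ \cite{lieb} and for gauge-covariant bosonic channels \cite{ghg}. For fermionic channels the question was raised by Bravyi \cite{bravyi2}, and for the fermionic entanglement of formation Gaussian optimality fails \cite{adesso}. Contractive bivectors are the covariance matrices of fermionic Gaussian states \cite{bravyi}, so Theorem~\ref{thm:gauss} is a positive result for all of these states, pure or mixed. To our knowledge it is new.

\paragraph{Techniques}
Bounding a tensor norm by projecting its powers onto symmetric subspaces is an established method; see Dartois and McKenna \cite{dm}. Averages over permuted copies also underlie Vontobel's description of the Bethe approximation \cite{vontobel}. Random permutations are asymptotically free \cite{nica}, and our tail bound uses the exposure argument of Broder and Shamir \cite{bs}. Lemma~\ref{lem:howe} is a known case of Howe duality \cite{howe,stt}, and Lemma~\ref{lem:form} is a matchgate construction in the sense of Valiant \cite{valiant}. What we add is the comparison between the two group averages.

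\section{Discussion}

We have shown that the signs of geometric algebra halve the exponent of the worst-case amplification, for every way of composing geometric products and joins. Finding the growth rate of a given expression reduces to an optimization over one angle per input.

The results have limitations. For real inputs of mixed parity, Theorem~\ref{thm:main} leaves a factor that depends on the expression, and this factor matters in low dimensions. We removed it for the two bilinears of $\ga{3,0,1}$. We conjecture that the inputs of Sec.~\ref{sec:scaling} are optimal for the join in every dimension, but have not proved this. Finally, our bounds concern the worst case and the multilinear part of a network. They do not describe attention, gating, or the activations that occur in training.

\begin{thebibliography}{99}\small
\bibitem{adesso} G.~Adesso. Non-optimality of fermionic Gaussian entanglement of formation. arXiv:2611.37222, 2026.
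\bibitem{bell} J.~S. Bell. On a conjecture of C.~N. Yang. \emph{Phys. Lett.}, 2, 1962.
\bibitem{bravyi} S.~Bravyi. Lagrangian representation for fermionic linear optics. \emph{Quantum Inf. Comput.}, 5, 2005.
\bibitem{bravyi2} S.~Bravyi. Classical capacity of fermionic product channels. arXiv:quant-ph/0507282, 2005.
\bibitem{gatr} J.~Brehmer, P.~de Haan, S.~Behrends, and T.~Cohen. Geometric Algebra Transformer. In \emph{NeurIPS}, 2023. arXiv:2305.18415.
\bibitem{bs} A.~Broder and E.~Shamir. On the second eigenvalue of random regular graphs. In \emph{FOCS}, 1987.
\bibitem{chevalley} C.~Chevalley. \emph{The Algebraic Theory of Spinors}. Columbia University Press, 1954.
\bibitem{cs} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Commun. Math. Phys.}, 264, 2006.
\bibitem{dm} S.~Dartois and B.~McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.
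\bibitem{epc} P.~de Haan, T.~Cohen, and J.~Brehmer. Euclidean, projective, conformal: Choosing a geometric algebra for equivariant transformers. In \emph{AISTATS}, 2024. arXiv:2311.04744.
\bibitem{federer} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{ghg} V.~Giovannetti, A.~S. Holevo, and R.~Garc\'ia-Patr\'on. A solution of Gaussian optimizer conjecture for quantum channels. \emph{Commun. Math. Phys.}, 334, 2015.
\bibitem{howe} R.~Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. In \emph{The Schur Lectures (1992)}, 1995.
\bibitem{ikks} T.~Iwaniec, J.~Kauhanen, A.~Kravetz, and C.~Scott. The Hadamard--Schwarz inequality. \emph{J. Funct. Spaces Appl.}, 2, 2004.
\bibitem{lieb} E.~H. Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.}, 102, 1990.
\bibitem{lohmann} M.~Lohmann. Some improved nonperturbative bounds for Fermionic expansions. arXiv:1509.04451, 2015.
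\bibitem{luo} Z.~Luo. On maximum norm of exterior product and a conjecture of C.~N. Yang. arXiv:1409.3931, 2014.
\bibitem{nica} A.~Nica. Asymptotically free families of random unitaries in symmetric groups. \emph{Pacific J. Math.}, 157, 1993.
\bibitem{oy} N.~Onishi and S.~Yoshida. Generator coordinate method applied to nuclei in the transition region. \emph{Nucl. Phys.}, 80, 1966.
\bibitem{cgenn} D.~Ruhe, J.~Brandstetter, and P.~Forr\'e. Clifford group equivariant neural networks. In \emph{NeurIPS}, 2023. arXiv:2305.11141.
\bibitem{stt} P.~Sierant, X.~Turkeshi, and P.~S. Tarabunga. Theory of the matchgate commutant. arXiv:2603.12392, 2026.
\bibitem{valiant} L.~G. Valiant. Quantum circuits that can be simulated classically in polynomial time. \emph{SIAM J. Comput.}, 31, 2002.
\bibitem{vontobel} P.~O. Vontobel. Counting in graph covers: A combinatorial characterization of the Bethe entropy function. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
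\bibitem{wg} T.-C. Wei and P.~M. Goldbart. Geometric measure of entanglement and applications to bipartite and multipartite quantum states. \emph{Phys. Rev. A}, 68, 2003.
\bibitem{wh} R.~F. Werner and A.~S. Holevo. Counterexample to an additivity conjecture for output purity of quantum channels. \emph{J. Math. Phys.}, 43, 2002.
\bibitem{yang} C.~N. Yang. Some properties of the reduced density matrix. \emph{J. Math. Phys.}, 4, 1963.
\bibitem{zch} H.~Zhu, L.~Chen, and M.~Hayashi. Additivity and non-additivity of multipartite entanglement measures. \emph{New J. Phys.}, 12, 2010.
\end{thebibliography}

\appendix
\section{Theoretical results}\label{app}

We first prove Theorem~\ref{thm:gauss} and turn it into a bound on multilinear forms. We then show that expressions give forms of this kind, which yields Theorem~\ref{thm:main}. The last subsection is independent of the others and proves Theorem~\ref{thm:3d}.

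\subsection{Gaussian maximizers}

Besides standard representation theory, we use two published facts.
\begin{itemize}
\item[(F1)] If the real bivectors $\alpha,\alpha'$ have matrices $A,A'$, then $\langle e^\alpha,e^{\alpha'}\rangle^2=\det(1+A^TA')$. This is the Onishi formula \cite{oy}.
\item[(F2)] If $g_1,\dots,g_d\in\mathrm O(k)$ are independent and Haar distributed, and $w$ is a nontrivial element of the free group on $d$ letters, then $\frac1k\tr w(g)\to0$ in probability as $k\to\infty$. This is part of the asymptotic freeness of Haar orthogonal matrices \cite{cs}.
\end{itemize}
For permutations we need a version of (F2) with a very small failure probability.

\begin{lemma}\label{lem:perm}
Let $g_1,\dots,g_d$ be independent uniform $k\times k$ permutation matrices, $w$ a reduced word of length $l\ge1$, and $0<\delta\le1$. Then
\[
\tfrac1k\log\Pr[\tr w(g)>\delta k]\to-\infty\qquad(k\to\infty).
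\]
\begin{proof}
The trace counts fixed points. The trajectory of a point is the sequence of $l+1$ points obtained by applying the letters of $w$ one at a time. Each point lies on at most $l+1$ trajectories, so each trajectory meets at most $(l+1)^2$ trajectories. If there are more than $\delta k$ fixed points, we can thus select $t=\lfloor\delta k/(l+1)^2\rfloor$ of them with disjoint trajectories. Note that $lt\le k/2$.

Fix a set of $t$ starting points, in one of at most $2^k$ ways. Follow their trajectories in turn, revealing entries of the permutations as they are needed. Call a step fresh if it uses an entry that has not been revealed. Given the past, a fresh step is uniform on at least $k-lt\ge k/2$ points.

Suppose that the trajectories are closed and disjoint. In each of them, consider the first step that returns to an earlier point of the same trajectory. Before this step, the only revealed entry involving the current point is the one by which it was reached, if any. Using that entry again would require a cancellation in $w$, so the step is fresh. Given the earlier trajectories, the probability that a trajectory contains a fresh step to one of its own earlier points is at most $l\cdot 2l/k$. The total probability is therefore at most $2^k(2l^2/k)^t$.
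\end{proof}
\end{lemma}

For a Euclidean space $V$ and an even $a\in\Lambda(V\otimes\C)$, let $a^{(k)}\in\Lambda(V\otimes\C^k)$ be the wedge product of the copies of $a$ in the $k$ copies of $V$. Then $\langle a^{(k)},b^{(k)}\rangle=\langle a,b\rangle^k$. The group $\mathrm O(k)$ acts unitarily on $\Lambda(V\otimes\C^k)$ by outermorphisms.

\begin{lemma}\label{lem:howe}
Let $D=\dim V$. There is a probability measure on the even unit Gaussians $a\in\Lambda(V\otimes\C)$ such that the projector onto the $\mathrm O(k)$-invariants of $\Lambda(V\otimes\C^k)$ equals
\[
\nu_k\int|a^{(k)}\rangle\langle a^{(k)}|\,da,\qquad\text{with }\nu_k\le(k+1)^{D^2}.
\]
\begin{proof}
Let $f_{pc}$ be the $p$-th basis vector in the $c$-th copy of $V$. By the first fundamental theorem for $\mathrm O(k)$, the invariants are the polynomials in the commuting bivectors $\omega_{pq}=\sum_cf_{pc}\wedge f_{qc}$. Since $\omega_{pq}^{k+1}=0$, their dimension $\nu_k$ obeys the stated bound.

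The compact group $\mathrm{Spin}(2D)$ acts on $\Lambda(V\otimes\C)$ by parity-preserving unitaries $u$ that normalize $\cW$. It acts on the $k$ copies by $u^{\otimes k}$, with complexified Lie algebra spanned by
\[
\sum_c\theta_{pc}\theta_{qc},\qquad\sum_c\partial_{pc}\partial_{qc},\qquad\sum_c\bigl(\theta_{pc}\partial_{qc}-\tfrac12\delta_{pq}\bigr).
\]
These operators commute with $\mathrm O(k)$. The scalar $1$ is a lowest weight vector, and the first family generates all invariants from it. The invariants thus form an irreducible representation. By Schur's lemma, averaging the projector onto $u^{\otimes k}1=(u1)^{(k)}$ over $u$ gives $1/\nu_k$ times the projector onto the invariants. Each $u1$ is an even unit Gaussian.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $K_G(\beta)\le K(\beta)$ be the maximum over Gaussian $a_j$. Both maxima are taken over fixed compact sets and are continuous in $\beta$. We may therefore assume that the operator norms of the bivectors are strictly less than $1$. We construct a number $L(\beta)$ that is additive under direct sums and satisfies
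\[
K(\beta)^2\le e^{L(\beta)}\le K_G(\beta)^2 .
\]
Both claims follow from this.

\emph{Step 1: the determinant.}
Let $P_j$ be the projector onto $E_j$. A tuple $g\in\mathrm O(k)^d$ acts on $E\otimes\R^k$ by $G=\sum_jP_j\otimes g_j$, and on multivectors by the outermorphism of $G$. The multivector $\Phi=(e^\beta)^{(k)}$ is the exponential of the bivector with matrix $\mathbf B=B\otimes1$. Put $h(g)=\langle\Phi,g\Phi\rangle$. By (F1),
\[
h(g)^2=\det(1+\mathbf B^TG\,\mathbf B\,G^T).
\]
The determinant does not vanish as $\beta$ is scaled down to $0$, where $h=1$. Hence $0<h(g)\le2^{k\dim E}$, and
\begin{equation}\label{eq:series}
\frac1k\log h(g)=\sum_{l\ge1}\frac{(-1)^{l+1}}{2l}\,\tau_l(g),\qquad\tau_l(g)=\frac1k\tr\bigl[(\mathbf B^TG\,\mathbf B\,G^T)^l\bigr].
\end{equation}
Here $|\tau_l(g)|\le\dim E\cdot\norm B_{\mathrm{op}}^{2l}$, uniformly in $k$ and $g$. Expanding $G$ gives
\[
\tau_l(g)=\sum_{j_1,\dots,j_{2l}}\tr\bigl(B^TP_{j_1}BP_{j_2}\cdots B^TP_{j_{2l-1}}BP_{j_{2l}}\bigr)\cdot\frac1k\tr\bigl(g_{j_1}g_{j_2}^{-1}\cdots g_{j_{2l-1}}g_{j_{2l}}^{-1}\bigr).
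\]
Let $\tau_l^\infty$ be the sum of the terms whose word is trivial in the free group. It is independent of $k$ and $g$, and additive under direct sums of bivectors. By (F2) it is a limit of values $\tau_l(g)$, so it obeys the same bound. Define $L=L(\beta)$ by the series in Eq.~\eqref{eq:series} with $\tau_l^\infty$ in place of $\tau_l(g)$. Then $L$ is additive.

Fix $\varepsilon>0$. By uniform convergence, there are $\delta\in(0,1]$ and finitely many nontrivial words $w$, independent of $k$, with the following property. If $|\tr w(g)|\le\delta k$ for all these words, in which case we call $g$ typical, then
\[
e^{k(L-\varepsilon)}\le h(g)\le e^{k(L+\varepsilon)}.
\]

\emph{Step 2: permutations.}
Let $a=a_1\wedge\dots\wedge a_d$ attain $K(\beta)$. Even multivectors commute under the wedge product, so the unit vector $a^{(k)}=a_1^{(k)}\wedge\dots\wedge a_d^{(k)}$ is fixed by every tuple of permutations. The average $\Pi$ over these tuples is an orthogonal projector. Therefore
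\[
K(\beta)^{2k}=|\langle\Pi\Phi,a^{(k)}\rangle|^2\le\langle\Phi,\Pi\Phi\rangle=\E\,h(g)\le e^{k(L+\varepsilon)}+2^{k\dim E}\Pr[g\text{ not typical}].
\]
By Lemma~\ref{lem:perm}, the $k$-th root of the last term tends to $0$. Thus $K(\beta)^2\le e^{L+\varepsilon}$.

\emph{Step 3: rotations.}
Now let $g$ be Haar distributed in $\mathrm O(k)^d$. The corresponding average $\Pi'$ is the tensor product of the projectors of Lemma~\ref{lem:howe} for $E_1,\dots,E_d$. By (F2), $g$ is typical with probability at least $1/2$ for large $k$. Since $h$ is positive,
\[
\tfrac12e^{k(L-\varepsilon)}\le\E\,h(g)=\langle\Phi,\Pi'\Phi\rangle\le(k+1)^{(\dim E)^2}K_G(\beta)^{2k}.
\]
Thus $e^{L-\varepsilon}\le K_G(\beta)^2$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Multilinear forms}

We view $\psi\in\Lambda\C^d$ as the function on $\{0,1\}^d$ that lists its coefficients in the ordered basis. Define
\[
\kappa(\psi)=\max\Bigl\{\sum_{s\in\{0,1\}^d}|\psi(s)|^2\,u_1(s_1)\cdots u_d(s_d)\;:\;u_j\in\R^2,\ \norm{u_j}=1\Bigr\}.
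\]
A tuple of subsets $S_1,\dots,S_d$ of an ordered set of $N$ indices corresponds to a $d\times N$ binary matrix $s=(s_{ji})$ with columns $s_{\cdot i}$. Given one $\psi_i\in\Lambda\C^d$ for each index $i$, define a $d$-linear form on $\Lambda\C^N$ by
\begin{equation}\label{eq:T}
T(e_{S_1},\dots,e_{S_d})=(-1)^{\inv(s)}\prod_i\psi_i(s_{\cdot i}),\qquad\inv(s)=\sum_{j<j',\ i>i'}s_{ji}\,s_{j'i'}.
\end{equation}

\begin{prop}\label{prop:form}
If each $\psi_i$ is Gaussian or zero, then $|T(x_1,\dots,x_d)|^2\le\prod_i\kappa(\psi_i)$ for all complex unit multivectors $x_j$ of definite parity.
\begin{proof}
Let $H=H_1\oplus\dots\oplus H_d$ be a complex Hilbert space, with $\dim H_j=D_j$ and $\dim H=D$. Identify $\bigotimes_j\Lambda H_j$ with $\Lambda H$ through the wedge product. For $\psi\in\Lambda H$, let
\[
\Omega(\psi)=\max|\langle\psi,(A_1\otimes\dots\otimes A_d)\psi\rangle|,
\]
where $A_j$ ranges over parity-preserving operators on $\Lambda H_j$ of Hilbert--Schmidt norm $1$. We first express $\Omega$ through $K$.

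Let $E_j$ be $H_j$ regarded as a real Euclidean space, and $E=\bigoplus_jE_j$. For $f\in E$, let $\gamma(f)$ be the sum of the wedge product with $f$ and its adjoint. These operators satisfy the Clifford relations, and $\gamma$ extends to an isomorphism $E\otimes\C\to\cW$. Define a linear map $c$ on the even part of $\Lambda(E\otimes\C)$ by
\[
c(f_1\wedge\dots\wedge f_{2l})=\ii^l\,\gamma(f_1)\cdots\gamma(f_{2l})\qquad\text{for orthonormal }f_1,\dots,f_{2l}.
\]
Nonempty Clifford monomials are traceless, so $2^{-D/2}c$ is an isometry onto the parity-preserving operators. For even $a_j\in\Lambda(E_j\otimes\C)$ we have $c(a_1\wedge\dots\wedge a_d)=c(a_1)\otimes\dots\otimes c(a_d)$.

Let $\psi$ be a unit Gaussian. Choose an orthonormal basis $(f_{2p-1}-\ii f_{2p})/\sqrt2$, $1\le p\le D$, of its annihilator in $E\otimes\C$. As the annihilator is isotropic, $f_1,\dots,f_{2D}$ is an orthonormal basis of $E$. It follows that $\ii\gamma(f_{2p-1})\gamma(f_{2p})\psi=\psi$ for all $p$, and hence
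\[
|\psi\rangle\langle\psi|=\prod_{p=1}^D\frac{1+\ii\gamma(f_{2p-1})\gamma(f_{2p})}2=2^{-D}c(e^{\beta_\psi}),\qquad\beta_\psi=\sum_pf_{2p-1}\wedge f_{2p},
\]
because the product is an orthogonal projector of trace $1$ that fixes $\psi$. The bivector $\beta_\psi$ is real and contractive. Substituting $A_j=2^{-D_j/2}c(a_j)$ gives
\[
\Omega(\psi)=2^{-D/2}K(\beta_\psi).
\]
The projector preserves parity, so $\psi$ has definite parity. For unit Gaussians $\psi,\psi'$ on orthogonal spaces, $\psi\wedge\psi'$ is then annihilated by both annihilators. It is thus Gaussian, with $\beta_{\psi\wedge\psi'}=\beta_\psi\oplus\beta_{\psi'}$. Theorem~\ref{thm:gauss} yields
\begin{equation}\label{eq:mult}
\Omega(\psi\wedge\psi')=\Omega(\psi)\,\Omega(\psi').
\end{equation}

To prove the proposition, we may assume that every $\psi_i$ is a unit Gaussian. Let $H=\C^{d\times N}$, with $H_j$ the $j$-th row. Place $\psi_i$ on the $i$-th column and let $\Psi=\bigwedge_i\psi_i$. Reordering a monomial from column order to row order produces the sign $(-1)^{\inv(s)}$. Hence $T(x_1,\dots,x_d)=\langle\bar x_1\wedge\dots\wedge\bar x_d,\Psi\rangle$. The projector onto $\bar x_j$ is an admissible $A_j$, so Eq.~\eqref{eq:mult} gives
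\[
|T(x_1,\dots,x_d)|^2\le\Omega(\Psi)=\prod_i\Omega(\psi_i).
\]
On a single column, the admissible $A_j$ are diagonal $2\times2$ matrices. Therefore $\Omega(\psi_i)=\kappa(\psi_i)$.
\end{proof}
\end{prop}

\subsection{Expressions}

To handle grade projections, we also allow the \emph{phase maps} $\Theta_tx=\sum_kt^k\langle x\rangle_k$, with $|t|=1$, inside an expression. Their shadow is the identity.

\begin{lemma}\label{lem:form}
Let $F$ be an expression with $m$ inputs, possibly with phase maps, and let $d=m+1$. Up to renumbering the inputs and signed permutations of the bases that preserve definite parity, the coefficient tensor of $F$ is given by Eq.~\eqref{eq:T}. Each $\psi_i$ is even and is Gaussian or zero, and $\kappa(\psi_i)$ is the norm of the shadow for $e_i$. Without phase maps, the $\psi_i$ take values in $\{0,1\}$ and $\psi_1=\dots=\psi_n$.
\begin{proof}
\emph{Signs.} Let $\circ$ be the auxiliary geometric product in which every generator, including $e_0$, squares to $1$. Then $e_S^*=\tilde e_S\circ I$, and the inverse of the dual is $z\mapsto I\circ\tilde z$. Writing $[\,\cdot\,]$ for the indicator of a condition, we find
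\begin{align*}
e_Se_{S'}&=[\,0\notin S\cap S'\,]\;e_S\circ e_{S'},\\
e_S\vee e_{S'}&=[\,i\in S\cup S'\text{ for all }i\,]\;e_{S'}\circ\tilde I\circ e_S .
\end{align*}
The first line also covers multiplication by $e_0$, and $\Theta_te_S=t^{|S|}e_S$. All these prefactors are products over the indices $i$. So $F(e_{S_1},\dots,e_{S_m})$ is a weight $\prod_if_i(s_{1i},\dots,s_{mi})$ times a $\circ$-product of the $e_{S_j}$ and of constant basis elements.

Number the inputs in their order of appearance in this product. Moving the constants to the right end produces signs that each depend on a single $S_j$, and we absorb them into the inputs. Removing the constants is a signed permutation of the output basis. What remains is
\[
F'(e_{S_1},\dots,e_{S_m})=\prod_if_i(s_{1i},\dots,s_{mi})\;e_{S_1}\circ\dots\circ e_{S_m}.
\]
The form $T(x_1,\dots,x_d)=\langle F'(x_1,\dots,x_m)\circ x_d\rangle_0$ is then given by Eq.~\eqref{eq:T}, with
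\[
\psi_i(s)=f_i(s_1,\dots,s_m)\,[\,s_1+\dots+s_d\text{ even}\,].
\]
Up to a flip of the last bit, $|\psi_i|^2=|\psi_i|$ is the coefficient tensor of the shadow. It remains to show that $\psi_i$ is Gaussian or zero.

\emph{Gaussianity.} The inputs below a node of the expression tree form an interval. The $i$-th bit of the $\circ$-product at that node is the sum of the bits in the interval plus a constant, modulo $2$. Each operation contributes a factor to $f_i$ that equals some $z\in\C$ for one configuration of its argument bits, and $1$ otherwise. Growing the tree from the root, we thus obtain $\psi_i$ from the two-bit function $[s_1=s_2]$ by steps of two kinds:
\begin{enumerate}
\item multiply by $z^{[s_j=a]}$, for a fixed bit $a$;
\item split bit $j$ into two adjacent bits, by $\psi'(\dots,s,s',\dots)=z^{[(s,s')=(a,b)]}\,\psi(\dots,s+s',\dots)$ for fixed bits $a,b$.
\end{enumerate}
The starting function is the exponential of a bivector, so it is Gaussian. By closedness we may assume that all $z$ are nonzero.

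Conjugation by the first step rescales $\theta_j$ and $\partial_j$, so this step normalizes $\cW$. So does the flip of bit $j$, which is the operator $(\theta_j+\partial_j)\prod_{l<j}(-1)^{s_l}$. Using flips before and after, the second step reduces to the case $a=b=1$. In that case it consists of inserting an unused generator at position $j+1$, which preserves Gaussianity, and then applying
\[
(1+z\,\theta_j\theta_{j+1})(1+\theta_{j+1}\partial_j)=\exp(z\,\theta_j\theta_{j+1})\exp(\theta_{j+1}\partial_j).
\]
This operator normalizes $\cW$, because $[uv,\cW]\subseteq\cW$ for $u,v\in\cW$.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The projection $\langle x\rangle_k$ is the average of $t^{-k}\Theta_tx$ over the unit circle. It therefore suffices to treat expressions with phase maps. In the notation of Lemma~\ref{lem:form}, the norm of the output is the maximum of $|T(x_1,\dots,x_d)|$ over unit $x_d$. If the inputs have definite parity, so do the output and the optimal $x_d$. Proposition~\ref{prop:form} then gives the first bound.

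For arbitrary inputs, append a last index $\ast$ with $\psi_\ast(s)=[\,s_1+\dots+s_d\text{ even}\,]$. This is the column of the expression $x_1\cdots x_m$ for a Euclidean generator. It is thus Gaussian, with $\kappa(\psi_\ast)=2^{(m-1)/2}$ by Sec.~\ref{sec:comp}. Embed each of the $d$ arguments isometrically into the even multivectors of the larger algebra by
\[
e_S\mapsto e_S\quad(|S|\text{ even}),\qquad e_S\mapsto\ii\,e_{S\cup\{\ast\}}\quad(|S|\text{ odd}).
\]
Since all $\psi_i$ are even, a nonzero coefficient of $T$ has an even number $l$ of sets $S_j$ of odd size. The new column changes $\inv(s)$ by $\binom l2$ modulo $2$, and $(-1)^{\binom l2}\,\ii^l=1$. So the embedding preserves the value of the form, and Proposition~\ref{prop:form} gives the second bound.

(b) Let $u_1,\dots,u_d$ attain $\kappa(\psi_1)=\kappa$. Group the Euclidean indices into pairs $(1,2),(3,4),\dots$, which leaves at most the indices $0$ and $n$. Since $F\ne0$, we can choose for each leftover index $i$ a column $s_{\cdot i}$ with $\psi_i(s_{\cdot i})=1$. Let $R_j$ be the set of leftover indices with $s_{ji}=1$. Define unit multivectors of definite parity by
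\[
x_j=e_{R_j}\wedge\bigwedge_{p=1}^{\lfloor n/2\rfloor}\bigl(u_j(0)+\ii\,u_j(1)\,e_{2p-1}e_{2p}\bigr).
\]
In the expansion of $T(x_1,\dots,x_d)$, the two columns of each pair are equal. Their inversions with any other column thus cancel modulo $2$. If each of the two contains $l$ ones, then $l$ is even in every nonzero term, and the sign $(-1)^{\binom l2}$ within the pair cancels against $\ii^l$. Hence
\[
|T(x_1,\dots,x_d)|=\Bigl(\sum_s\psi_1(s)^2\,u_1(s_1)\cdots u_d(s_d)\Bigr)^{\lfloor n/2\rfloor}=\kappa^{\lfloor n/2\rfloor}.
\]
For the real statement, expand the $m$ inputs into real and imaginary parts and use $\norm{\operatorname{Re}x_j}+\norm{\operatorname{Im}x_j}\le\sqrt2$.
\end{proof}

\subsection{Three dimensions}

We prove the two inequalities of Theorem~\ref{thm:3d} in turn.

\begin{proof}[Proof for the geometric product]
The Pauli matrices identify $\ga{3,0,0}$ with the complex $2\times2$ matrices, and $\norm\cdot$ with $1/\sqrt2$ times the Frobenius norm. So $\norm{aa'}\le\sqrt2\norm a\norm{a'}$ in $\ga{3,0,0}$.

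Write unit inputs as $x=a+e_0b$ and $y=a'+e_0b'$ with $a,b,a',b'\in\ga{3,0,0}$. Let $\norm a=\cos\phi$ and $\norm{a'}=\cos\phi'$ with $\phi,\phi'\in[0,\pi/2]$, and put $c=\cos(\phi+\phi')$. We have $xy=aa'+e_0(\hat ab'+ba')$, where $\hat a$ is the grade involution. Therefore
\[
\tfrac12\norm{xy}^2\le\cos^2\phi\cos^2\phi'+\sin^2(\phi+\phi')\le\tfrac14(1+c)^2+1-c^2\le\tfrac43.
\]
Equality holds for $x=y=(\sqrt2+e_{02})(1+e_1)$, where $\norm x^2=6$ and $\norm{xy}^2=96$.
\end{proof}

\begin{proof}[Proof for the join]
Section~\ref{sec:scaling} shows that the ratio $\sqrt2$ occurs. For the upper bound, let $T(x_1,x_2,x_3)$ be the pseudoscalar coefficient of $x_1\wedge x_2\wedge x_3$ in $\Lambda\R^4$. Its maximum on unit multivectors is $J_3$. Dividing each member of a maximizing triple by $J_3$ gives a triple with
\begin{equation}\label{eq:crit}
\nabla_{x_j}T=x_j,\qquad T=R:=J_3^{-2}>0.
\end{equation}
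We assume $R<1/2$ and derive a contradiction.

\emph{Coordinates.}
Let $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,-1,1)$. Write $x_j=s_j+\epsilon_jv_j+B_j+\tau_j+h_jI$, ordered by grade, and define vectors $w_j$ by $\tau_j\wedge u=\epsilon_j\langle w_j,u\rangle I$ for all vectors $u$. These are orthonormal coordinates. Let $\star$ be the Hodge star on bivectors, a symmetric involution. Put $W_1=v_3\wedge v_2$, and cyclically. Then
\[
T=\sum_{\mathrm{cyc}}h_1s_2s_3+\sum_{\mathrm{cyc}}\langle w_1,s_2v_3-s_3v_2\rangle+\sum_{\mathrm{cyc}}s_1\langle B_2,\star B_3\rangle+\sum_{\mathrm{cyc}}\langle B_1,\star W_1\rangle .
\]
Call these four sums $t_1,t_2,t_3$ and $b$. Write $\sigma=\sum_js_j^2$, $|v|^2=\sum_j\norm{v_j}^2$, and so on. Pairing Eq.~\eqref{eq:crit} with the components of each grade gives
\[
\sigma=2t_1+t_2+t_3,\qquad|v|^2=t_2+2b,\qquad|B|^2=2t_3+b,\qquad|w|^2=t_2.
\]
Equation~\eqref{eq:crit} also gives $h_1=s_2s_3$ and $w_1=s_2v_3-s_3v_2$, and cyclically. Consequently
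\begin{equation}\label{eq:R}
R=\sigma-t_1+b,\qquad t_1=\sum_{\mathrm{cyc}}s_2^2s_3^2\le\frac{\sigma^2}3.
\end{equation}
Moreover $4(2R-\sigma)=3|v|^2+2|B|^2+|w|^2\ge0$, so $\sigma<1$.

\emph{The vector equation.}
Let $G$ be the Gram matrix of $v_1,v_2,v_3$, and let $P=(1-\sigma)1+ss^T$ with $s=(s_1,s_2,s_3)^T$. The eigenvalues of $P$ are $1,1-\sigma,1-\sigma$. The formula for the $w_j$ gives
\begin{equation}\label{eq:b1}
2b=|v|^2-|w|^2=\tr(GP)\ge0.
\end{equation}
By Eq.~\eqref{eq:R}, $\sigma-\sigma^2/3<1/2$. Together with $\sigma<1$, this implies $\sigma<3/4$.

\emph{The bivector equation.}
Let $M$ be the symmetric $3\times3$ matrix with zero diagonal and $M_{23}=s_1$, $M_{13}=s_2$, $M_{12}=s_3$. As $\tr M=0$ and $\tr M^2=2\sigma$, the largest eigenvalue of $M^2$ is at most $4\sigma/3$ and the other two are at most $\sigma$. The eigenvalues $q_1\le q_2\le q_3$ of $Q=1-M^2$ therefore satisfy
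\[
q_1\ge1-\tfrac43\sigma>0,\qquad q_2,q_3\ge1-\sigma.
\]
For the triples $B=(B_j)$ and $W=(W_j)$, Eq.~\eqref{eq:crit} reads $B=\star(MB+W)$. Substituting this equation into itself gives $QB=MW+\star W$. All $W_j$ are built from the same three vectors, so $\langle W_i,\star W_j\rangle=0$. Their Gram matrix is the adjugate $\adj G$. Hence
\begin{equation}\label{eq:b2}
b=\sum_j\langle B_j,\star W_j\rangle=\tr(Q^{-1}\adj G).
\end{equation}
If $b=0$, then $v=0$ by Eq.~\eqref{eq:b1}, and so $w=0$ and $B=0$. Then $\sigma=2t_1\le2\sigma^2/3$, which forces $\sigma=0$ and $R=0$, a contradiction. Using Eq.~\eqref{eq:R}, we conclude that
\begin{equation}\label{eq:mu}
0<b<\mu:=\tfrac12-\sigma+\tfrac13\sigma^2.
\end{equation}

\emph{Comparing the two formulas for $b$.}
We have $2\mu\le(1-\sigma)^2$ and
\[
(1-\sigma)^2\bigl(1-\tfrac43\sigma\bigr)-\mu=\tfrac16(1-2\sigma)^2(3-2\sigma)\ge0 .
\]
Also $\tr(PQ^{-1})\le(1-\sigma)\tr Q^{-1}+\sigma/q_1\le1/q_1+2$. It follows that the matrix
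\[
Z=\frac\mu{(1-\sigma)^2}\,P^{1/2}Q^{-1}P^{1/2}\qquad\text{satisfies}\qquad0\preceq Z\preceq1,\quad\tr Z\le2.
\]
Let $g_1\ge g_2\ge g_3\ge0$ be the eigenvalues of $G'=P^{1/2}GP^{1/2}$. Their sum is $2b$, by Eq.~\eqref{eq:b1}. Since $\adj G'=(1-\sigma)^2P^{-1/2}(\adj G)P^{-1/2}$, Eq.~\eqref{eq:b2} becomes $\mu b=\tr(Z\adj G')$. In an eigenbasis of $G'$, the diagonal entries of $Z$ lie in $[0,1]$ and sum to at most $2$. Thus
\[
\mu b=Z_{11}g_2g_3+Z_{22}g_1g_3+Z_{33}g_1g_2\le g_1(g_2+g_3)\le b^2 .
\]
This contradicts Eq.~\eqref{eq:mu}. Hence $R\ge1/2$ and $J_3=\sqrt2$.
\end{proof}

\end{document}
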